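# On the Convergence Bound for Generalized Gossip using a Midpoint Argument

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the main convergence theorem of Jiang, Sarkar and Mukherjee for the generalized gossip-based subgradient algorithm. As in that theorem, the objectives are convex with subgradients bounded at the iterates, a minimizer exists, the interaction matrices are doubly stochastic, and every agent stays within a distance $\sigma$ of the network average. The proof selects one iteration and applies one estimate there, centered at the midpoint of two consecutive averages. It needs no auxiliary lemma and never evaluates the objective at the average. Under the same assumptions, it also lowers the coefficient of the disagreement term from $3$ to $1+\sqrt2$. An example shows that no coefficient below $2$ is valid in general.**

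## 1. Introduction

Distributed subgradient methods let a network of agents minimize a sum of private objectives by combining local descent with averaging among neighbors [1], [2]. In the generalized gossip protocol [3], a parameter $\theta$ sets the balance between these two actions. In [4], that protocol was turned into an optimization algorithm. The main result there, Theorem 1, bounds the best objective value reached by each agent in terms of $\theta$, the number of iterations and the disagreement in the network.

The usual proof of such bounds has three stages. The averaged direction is shown to be an approximate subgradient at the network average. The resulting descent inequality is then summed over time. Finally, the estimate is carried from the average back to an agent. In [4], this takes three lemmas and a proposition in addition to the proof of the theorem. The same plan appears compactly in [5, Lemma 3 and Theorem 2]. In [6], the first two stages are used to obtain a bound at the average, and the recent last-iterate analysis in [7] also passes through the objective value at the average. A bound for local estimates with the same coefficient $3$ is found in [8, Proposition D.4].

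The proof given here omits the first and third stages, and reduces the second to the choice of a single iteration. Its ingredients are classical. The squared distance to a minimizer is the standard potential for subgradient methods [9], and the midpoint identity below is a form of the familiar three-point identity. Direct comparison of one agent with another is an idea recalled from distributed online optimization, for example [10]. The simplification lies in combining them so that the disagreement error and the step size error come from the same estimate.

The contributions of this paper, under the assumptions of Sections 2 and 3, are: (1) a proof of [4, Theorem 1] in every dimension, consisting of one identity and one estimate, (2) a sharper bound obtained from the same estimate, (3) an example that limits any further improvement.

## 2. Background and Problem Setup

Let $N$ agents hold convex functions $f^1,\dots,f^N:\mathbb R^M\to\mathbb R$. Their common task is

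$$\text{minimize } f(x)=\sum_{j=1}^N f^j(x),\qquad x\in\mathbb X\subseteq\mathbb R^M. \tag{1}$$

The Euclidean norm and inner product are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

### A. Preliminary Background

*Definition 1:* The subdifferential $\partial f^j(z)$ consists of the vectors $g$, called subgradients, for which

$$f^j(z)-f^j(y)\le\langle g,z-y\rangle\qquad\forall y\in\mathbb R^M. \tag{2}$$

Convexity is used in this paper only to ensure that these sets are nonempty.

*Assumption 1 (Subgradient boundedness):* $\|g\|\le G$ for every agent $j$, every $z\in\mathbb X$ and every $g\in\partial f^j(z)$.

*Assumption 2:* The function $f$ has a minimizer $x^*$ over $\mathbb X$ (or over $\mathbb R^M$). Its value is denoted by $f^*$.

### B. Generalized Gossip Weights

At time $k$, agent $i$ gives weight $\pi_{ij}(k)\ge0$ to agent $j$, with weight zero if the two do not communicate. Each interaction matrix $\Pi(k)=[\pi_{ij}(k)]$ is doubly stochastic. Neither symmetry nor connectivity is required.

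## 3. Generalized Gossip-based Subgradient Algorithm

For a control parameter $\theta\in(0,1]$, the algorithm of [4] is

$$x^i(k+1)=(1-\theta)\sum_{j=1}^N\pi_{ij}(k)\,x^j(k)+\theta\big(x^i(k)-\nabla^i(k)\big), \tag{3}$$

where $\nabla^i(k)\in\partial f^i(x^i(k))$.

The update has no projection. The analysis in [4] treats the unconstrained case and applies Assumption 1 at the iterates. Accordingly, *the iterates are taken to lie in $\mathbb X$ throughout*, which is automatic when $\mathbb X=\mathbb R^M$. Nothing else is asked of $\mathbb X$.

Let $\bar x(k)=\frac1N\sum_j x^j(k)$ and $\bar\nabla(k)=\frac1N\sum_j\nabla^j(k)$. Since the columns of $\Pi(k)$ sum to one, averaging eqn. 3 over $i$ gives

$$\bar x(k+1)=\bar x(k)-\theta\bar\nabla(k). \tag{4}$$

## 4. Convergence Analysis

The following statement is [4, Theorem 1], with the added observation that one iteration serves all agents.

*Theorem 1:* Let *Assumptions 1, 2* hold, let $m\ge1$, and suppose that $x^j(k)\in\mathbb X$ and $\|x^j(k)-\bar x(k)\|\le\sigma$ for all $j$ and all $k\le m$. Then there is a $k\in\{1,\dots,m\}$ such that, for every agent $i$,

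$$f^*\le f(x^i(k))\le f^*+\frac{N\|\bar x(1)-x^*\|^2}{2m\theta}+3NG\sigma+\frac{N\theta G^2}{2}. \tag{5}$$

The same bounds hold for $\min_{1\le k\le m}f(x^i(k))$.

*Proof:* The lower bound holds for all $k\le m$, because $x^i(k)\in\mathbb X$.

Put $D_k=\|\bar x(k)-x^*\|^2$. The first $m$ decrements $D_k-D_{k+1}$ add up to at most $D_1$, so one of them is at most $D_1/m$. Fix that $k$ and drop it from the notation. Let $c$ be the midpoint of $\bar x(k)$ and $\bar x(k+1)$. By eqn. 4 and the identity $\|a\|^2-\|b\|^2=\langle a-b,a+b\rangle$,

$$\sum_{j=1}^N\langle\nabla^j,c-x^*\rangle=\frac{N}{2\theta}(D_k-D_{k+1})\le\frac{ND_1}{2m\theta}. \tag{6}$$

For agents $i$ and $j$, take $h\in\partial f^j(x^i)$. Applying eqn. 2 at $x^i$ and at $x^j$, and then the Cauchy–Schwarz inequality,

$$\begin{aligned}f^j(x^i)-f^j(x^*)&\le\langle h,x^i-x^j\rangle+\langle\nabla^j,x^j-x^*\rangle\\&\le G\big(\|x^i-x^j\|+\|x^j-c\|\big)+\langle\nabla^j,c-x^*\rangle.\end{aligned} \tag{7}$$

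Both agents lie within $\sigma$ of $\bar x$, and $\|c-\bar x\|=\theta\|\bar\nabla\|/2\le\theta G/2$. The two distances in eqn. 7 therefore total at most $3\sigma+\theta G/2$. Summing eqn. 7 over $j$ and inserting eqn. 6 gives eqn. 5. ■

The last two terms of eqn. 5 thus have a common meaning. Together they are $NG$ times a bound on the length of the path $x^i\to x^j\to c$.

**Remark 4.1** *The table compares this proof with the three-stage argument of [4], [5], counting only the steps needed for a bound at an agent. The telescoping sum remains, but its only role is to choose $k$.*

| | Three-stage argument | Present proof |
|---|---|---|
| Points at which $f^j$ is evaluated | $x^i,\ x^j,\ \bar x,\ x^*$ | $x^i,\ x^j,\ x^*$ |
| Subgradient inequalities per term | 3 | 2 |
| Cauchy–Schwarz estimates per term | 3 | 2 |
| Iterations at which objective values are used | all $m$ | one |
| Intermediate results about $f(\bar x)$ | descent inequality, summed bound, transfer to an agent | none |
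| Step size error | separate quadratic term | part of $\Vert x^j-c\Vert$ |

Averaging the two distances in eqn. 7 before bounding them gives a sharper result.

*Theorem 2:* Under the hypotheses of *Theorem 1*, there is a $k\in\{1,\dots,m\}$ such that, for every agent $i$,

$$f(x^i(k))\le f^*+\frac{N\|\bar x(1)-x^*\|^2}{2m\theta}+NG\left(\sqrt2\,\sigma+\sqrt{\sigma^2+\theta^2G^2/4}\right). \tag{8}$$

In particular, eqn. 5 holds with $1+\sqrt2$ in place of $3$.

*Proof:* Keep $k$ and $c$ as above. The vectors $x^j-\bar x$ sum to zero, so for any point $y$,

$$\Big(\frac1N\sum_j\|x^j-y\|\Big)^2\le\frac1N\sum_j\|x^j-y\|^2=\frac1N\sum_j\|x^j-\bar x\|^2+\|\bar x-y\|^2\le\sigma^2+\|\bar x-y\|^2 .$$

Use this with $y=x^i$ and with $y=c$ when summing eqn. 7 over $j$. Together with eqn. 6, this gives eqn. 8. The last claim follows from $\sqrt{\sigma^2+\theta^2G^2/4}\le\sigma+\theta G/2$. ■

**Remark 4.2** *The other two theorems of [4] follow as well. Its Theorem 3 is the limit $\theta\to1$ of eqn. 5. For its Theorem 2, let the parameter take the value $\theta_k\in(0,1]$ at time $k$. The equality in eqn. 6 and the estimate in eqn. 7 hold at every $k\le m$, and they give*

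$$f(x^i(k))-f^*\le3NG\sigma+N\,\frac{D_k-D_{k+1}+\theta_k^2G^2}{2\theta_k}.$$

*The smallest of these $m$ fractions is at most the sum of their numerators divided by the sum of their denominators. Hence*

$$\min_{k\le m}f(x^i(k))-f^*\le3NG\sigma+N\,\frac{D_1+G^2\sum_{k\le m}\theta_k^2}{2\sum_{k\le m}\theta_k}.$$

*If the hypotheses hold for all $m$ with the same $\sigma$, and if $\theta_k\to0$ and $\sum_k\theta_k=\infty$, then the last term tends to zero.*

## 5. Illustrative Example

This section shows, by an exact computation, that the coefficient $3$ in eqn. 5 cannot be replaced by a universal constant below $2$. Let $\mathbb X=\mathbb R^2$ with standard basis $e_1,e_2$, and let $N\ge4$ be even.

Agents 1 and 2 have $f^1=f^2=0$ and $\pi_{11}=\pi_{22}=1$. They start at $e_1$ and $-e_1$ respectively, and never move. The other agents form pairs, and each gives weight one to its partner. Partners start at $e_2$ and $-e_2$, and have the objective

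$$f^j(y)=2\max\{|y_1+1|,\,|y_2|\}.$$

Thus $G=2$, $x^*=-e_1$ and $f^*=0$.

At $x^j=\pm e_2$, the vector $\nabla^j=2x^j$ is a subgradient, because $f^j(y)\ge\pm2y_2$ for all $y$, with equality at $y=x^j$. With this choice, eqn. 3 sends $x^j$ to

$$(1-\theta)(-x^j)+\theta(x^j-2x^j)=-x^j.$$

Partners therefore exchange places at every step. For all $k$, one has $\bar x(k)=0$ and $f(x^1(k))=4(N-2)$, and one may take $\sigma=1$.

If eqn. 5 held with a constant $C$ in place of $3$, it would follow that

$$4(N-2)\le\frac{N}{2m\theta}+2CN+2N\theta .$$

Dividing by $2N$ and letting $m\to\infty$, then $\theta\to0$, and then $N\to\infty$ gives $C\ge2$.

## 6. Conclusions and Future Works

The convergence bound of [4] follows from one identity and one estimate, both applied at a single iteration. Under the same hypotheses, the best universal coefficient of $NG\sigma$ lies between $2$ and $1+\sqrt2$. As in [4], the disagreement bound $\sigma$ is a hypothesis and is not derived from the network. Two questions left open here are the exact value of the best coefficient and the extension of the midpoint argument to projected updates.
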